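\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}

\title{Few Binary References Are Stable\\ under Referenced Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
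Referenced Deconvolution recovers an $n\times n$ specimen from one noiseless hologram, using any adjacent reference whose far corner pixel is nonzero. It is shown that, for binary references, little of this generality survives Poisson shot noise. Error here means expected squared error times photon count. Of the $2^{k(k+3)/2}$ patterns that a reference can have within distance $k$ of the corner, all but $\exp(O(\log^4k))$ force an error above $e^{n/k}/(64n^6)$ for every specimen. If the error is at most $n^\kappa$ for a fixed $\kappa\ge16$, then within distance $n/\log n$ of the corner the reference is generated by $O(\log^4 n)$ finite differences and their inverses, and the number of patterns that occur there is $\exp((\log n)^{2+o(1)})$. For $1\ll k\ll n$, the error level reached by the best $2^{-k(k+1)/2}$ fraction of binary references is $k^{(2+o(1))n/k}$ on the half of the image that is recovered first. For the whole image, this exponent is determined within a factor of two. The bounds concern this algorithm, and not arbitrary estimators.
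\end{abstract}

\section{Introduction}

\subsection{Holographic CDI and Referenced Deconvolution}
In holographic coherent diffraction imaging (CDI), a known reference $R$ is placed beside an unknown specimen $X$, and a detector records the squared Fourier magnitudes of the pair. The reference is usually an opening in an opaque screen, so its pixels take the values $0$ and $1$. Part of the autocorrelation of the pair depends linearly on $X$, and recovery becomes a deconvolution.

The HERALDO method of Guizar-Sicairos and Fienup~\cite{GF07} performs this deconvolution when a differential operator turns the reference into a point source plus an offset. Barmherzig, Sun, Li, Lane and Cand\`es~\cite{BSL19} introduced Referenced Deconvolution, which solves a triangular system with a matrix $M_R$ and needs only one corner pixel of $R$ to be nonzero. They computed its expected error under Poisson noise and proposed to minimize that error over $R$.

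For the pinhole, slit and block references, they found that $M_R^{-1}$ is a discretization of the HERALDO operator. Their Appendix~A suggests that this correspondence may extend to more references. It also presents the freedom to use any reference, for instance a uniformly redundant array, as the advantage of the new algorithm. This paper measures how much of that freedom remains in the presence of noise.

\subsection{Reference Choices and Their Stability}
The lower bound in~\cite{BSL19} states that the reference scaling factor of an $m\times m$ detector is at least $m^{-4}$. It does not distinguish between references. Later work analyzed a dual reference~\cite{BSC19} and developed nonlinear reconstructions~\cite{LBL20,BS21}. Uniformly redundant arrays have been used successfully with other reconstruction methods~\cite{M08}, and Cram\'er--Rao bounds for general intensity measurements appear in~\cite{SBW21}. We know of no earlier bound on the number of binary references for which Referenced Deconvolution is stable, or on their structure.

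It is classical that the stability of a recursive inverse filter is governed by the zeros of its transfer function~\cite{STJ72}. Random triangular matrices are known to be exponentially ill-conditioned~\cite{VT98}; see~\cite{Man26} for random banded Toeplitz matrices and~\cite{OP93} for zeros of polynomials with coefficients $0,1$. One therefore expects a typical reference to be poor. A designer, however, is interested in the exceptional ones.

In one variable, Dimitrov~\cite{Dim19} proved that an integer polynomial of degree $N$ with constant term $1$ is either a product of cyclotomic polynomials or has a zero of modulus at most $2^{-1/(4N)}$. This constrains references that are much smaller than the specimen. When the two have the same size, as in~\cite{BSL19}, such a zero may be too close to the unit circle to force any growth of the error.

\subsection{Our Contributions}
We work in the model of~\cite{BSL19}, with adjacent $n\times n$ arrays and a binary reference. By \emph{error} we mean the expected squared error of Referenced Deconvolution multiplied by the photon count. The \emph{$k$-corner} of a reference is its pattern within $\ell^1$ distance $k$ of the distinguished corner pixel. All our lower bounds on the error hold for every specimen.

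\begin{itemize}
\item We show that stability forces a finite-difference structure near the corner (Theorem~\ref{thm:order}). If the error is polynomial in $n$, the corner of radius $n/\log n$ is generated by $O(\log^4n)$ finite differences and their inverses. In this local sense, the correspondence with HERALDO extends to every binary reference with polynomial error.

\item We count the usable corners. All but $\exp(O(\log^4k))$ of the $2^{k(k+3)/2}$ possible $k$-corners force an error above $e^{n/k}/(64n^6)$, however the rest of the reference is chosen (Theorem~\ref{thm:count}). For error $n^\kappa$, with $\kappa\ge16$ fixed, exactly $\exp((\log n)^{2+o(1)})$ corners of radius $n/\log n$ occur (Theorem~\ref{thm:poly}).

\item We determine the lower tail of the error over all binary references (Theorem~\ref{thm:law}). For $1\ll k\ll n$, the level reached by the best $2^{-k(k+1)/2}$ fraction is $k^{(2+o(1))n/k}$ on the triangular half of the image that is recovered first. It is attained by a solid corner with random pixels elsewhere. For the whole image, the level lies between $k^{(2-o(1))n/k}$ and $k^{(4+o(1))n/k}$.
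\end{itemize}

The proofs work with the logarithm of the reference's generating polynomial. Stability makes this logarithm small on average over a torus. On the other hand, the logarithms of two different binary patterns differ by exactly $1$ in some Taylor coefficient. Only a few patterns can meet both requirements.

\subsection{Paper Organization}
Section~\ref{sec:setup} expresses the algorithm and its error through power series and defines the difference order of a reference. Section~\ref{sec:analysis} contains the main results, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app:hole} gives a consequence for random power series. Appendix~\ref{app:poly} proves Theorem~\ref{thm:poly}.

\section{Referenced Deconvolution and Finite Differences}\label{sec:setup}

We recall the model in Section~\ref{sec:model} and reduce the error to a specimen-free quantity in Section~\ref{sec:formula}. The difference order is defined in Section~\ref{sec:order} and illustrated in Section~\ref{sec:special}.

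Throughout, $n\ge3$, $\N=\{0,1,\dots\}$, and logarithms are natural. The letters $C,c$ denote positive constants, absolute unless stated otherwise. For $t\in\N^d$ we write $|t|=\sum_it_i$ and $z^t=\prod_iz_i^{t_i}$, and we compare indices coordinatewise. For a polynomial, $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell^2$ and $\ell^1$ norms of its coefficients. The closed polydisk of radius $\rho$ is $\D_\rho^d$, and integrals over tori use normalized measure.

\subsection{The Algorithm and the Noise Model}\label{sec:model}
Put $\square=\{0,\dots,n-1\}^2$ and $\triangle=\{t\in\N^2:|t|\le n-1\}$. A \emph{specimen} is an array $X\in\mathbb C^{\square}$ with entries of modulus at most $1$. Let $\cB_n$ be the set of $R\in\{0,1\}^{\square}$ with $R(n-1,n-1)=1$. These are the binary references for which the algorithm is defined. For $R\in\cB_n$, set
\[
r_t=R(n-1-t_1,\,n-1-t_2),\qquad r(z)=\sum_{t\in\square}r_tz^t,\qquad \frac1{r(z)}=\sum_{t\in\N^2}g_tz^t .
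\]
Note that $g_t$ depends only on the $r_w$ with $w\le t$.

\begin{definition}
For $k\le n-1$, the \emph{$k$-corner} of $R$ is $(r_t)_{|t|\le k}$. Since $r_0=1$, there are $2^{k(k+3)/2}$ possible $k$-corners, and each belongs to the same number of references.
\end{definition}

Let $W(z)=\sum_t[X,R](t)z^t$ be the generating polynomial of the $n\times2n$ array $[X,R]$. Fix $m\ge4n-1$, and let $\omega$ range over $\frac{2\pi}m\{0,\dots,m-1\}^2$. The clean data are $Y(\omega)=|W(e^{-i\omega})|^2$, and their sum is $\|Y\|_1=m^2\|W\|^2$. With $N_p$ expected photons, the measurements are the independent variables
\[
\wt Y(\omega)\sim\frac{\|Y\|_1}{N_p}\,\mathrm{Pois}\Big(\frac{N_p}{\|Y\|_1}Y(\omega)\Big).
\]
The inverse transform $\wt A(s)=m^{-2}\sum_\omega\wt Y(\omega)e^{i\omega\cdot s}$ is an unbiased estimate of the autocorrelation $A$ of $[X,R]$. With $s_*=(n-1,2n-1)$, one has
\[
A(j-s_*)=\sum_{t\le j}r_{j-t}X(t),\qquad j\in\square .
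\]
Thus the matrix $M_R$ of~\cite{BSL19} is multiplication by $r$ modulo $(z_1^n,z_2^n)$. Referenced Deconvolution applies its inverse and returns the unbiased estimate
\begin{equation}\label{eq:alg}
\wt X(j)=\sum_{t\le j}g_t\,\wt A(j-t-s_*),\qquad j\in\square .
\end{equation}

\subsection{Expected Error Formula}\label{sec:formula}
For $\Omega\in\{\triangle,\square\}$, define
\[
\cE^\Omega(R,X)=N_p\sum_{j\in\Omega}\E|\wt X(j)-X(j)|^2,\qquad G_\Omega=\sum_{t\in\Omega}g_t^2 .
\]
So $\cE^\square$ is the error on the whole image. The smaller quantity $\cE^\triangle$ is the error on the half that is found first when the system is solved one antidiagonal at a time.

\begin{lemma}\label{lem:error}
For every $R\in\cB_n$, every specimen $X$, and $\Omega\in\{\triangle,\square\}$,
\[
\max\{1,\,G_\Omega/16\}\le\cE^\Omega(R,X)\le4n^8G_\Omega .
\]
\end{lemma}
\begin{proof}
Let $g^{(j)}(z)=\sum_{t\le j}g_tz^t$, which is zero if $j$ has a negative coordinate. By \eqref{eq:alg},
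\[
\wt X(j)=m^{-2}\sum_\omega\wt Y(\omega)\,e^{i\omega\cdot(j-s_*)}g^{(j)}(e^{-i\omega}).
\]
The variance of $\wt Y(\omega)$ is $m^2\|W\|^2Y(\omega)/N_p$. Also, $g^{(j)}W$ has degree less than $m$ in each variable. Independence and the discrete Parseval identity give
\begin{equation}\label{eq:pixel}
N_p\,\E|\wt X(j)-X(j)|^2=\|W\|^2\,\|g^{(j)}W\|^2 ,
\end{equation}
which is the error formula of~\cite{BSL19} for a single pixel.

We have $1\le\|W\|^2\le2n^2$, so the pixel $j=0$ contributes at least $1$. For $j\in\Omega$,
$\|g^{(j)}W\|^2\le\|g^{(j)}\|_1^2\|W\|^2\le n^2G_\Omega\|W\|^2$, and summing proves the upper bound. Finally,
\[
g_jz^jW=\big(g^{(j)}-g^{(j-(1,0))}-g^{(j-(0,1))}+g^{(j-(1,1))}\big)W .
\]
Take squared norms, apply the Cauchy--Schwarz inequality, and sum over $j\in\Omega$. This gives $G_\Omega\|W\|^2\le16\sum_{j\in\Omega}\|g^{(j)}W\|^2$, and the lower bound follows from \eqref{eq:pixel}.
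\end{proof}

We use a weak notion of stability, which makes the restrictions derived from it stronger.

\begin{definition}
A reference $R\in\cB_n$ is \emph{$E$-stable} if $\cE^\triangle(R,X)\le E$ for at least one specimen $X$. We always write
\[
H=64n^6E .
\]
\end{definition}
By Lemma~\ref{lem:error}, $E$-stable references exist only when $E\ge1$.

\subsection{The Difference Order}\label{sec:order}
There are unique integers $a_v$ such that, as formal power series,
\begin{equation}\label{eq:product}
r(z)=\prod_{v\in\N^2\setminus\{0\}}(1-z^v)^{-a_v}.
\end{equation}
Indeed, suppose that dividing out the factors with $|v|<k$ leaves an integer series equal to $1$ modulo terms of degree at least $k$. Its coefficients of degree $k$ must then be the $a_v$ with $|v|=k$, and the induction continues. This expansion is classical; see~\cite{CGM16} for its use on binary series in one variable.

Multiplication by $1-z^v$ is the finite difference $\Delta_v$ with step $v$. Hence $M_R^{-1}=\prod_{v\in\square\setminus\{0\}}\Delta_v^{a_v}$.

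\begin{definition}
The \emph{difference order} of the $k$-corner of $R$ is $\ord_k(R)=\sum_{0<|v|\le k}|a_v|$.
\end{definition}

The $k$-corner and the exponents $(a_v)_{|v|\le k}$ determine each other. Modulo terms of degree greater than $k$,
\[
\prod_{|v|\le k,\ a_v>0}(1-z^v)^{a_v}\cdot r\ \equiv\prod_{|v|\le k,\ a_v<0}(1-z^v)^{-a_v}.
\]
This is a discrete form of the HERALDO equation: a difference operator maps the reference to a point source plus an offset. The two sides contain $\ord_k(R)$ differences in total.

\subsection{Special Cases}\label{sec:special}
Modulo $(z_1^n,z_2^n)$, the pinhole, the slit, the block, and the L-shape formed by the last row and column have
\[
r=1,\qquad r=\frac1{1-z_1},\qquad r=\frac1{(1-z_1)(1-z_2)},\qquad r=\frac{1-z_1z_2}{(1-z_1)(1-z_2)} .
\]
For $2\le k\le n-1$, their orders are $0$, $1$, $2$ and $3$. In each case the $g_t$ with $t\in\square$ are bounded, so the error is polynomial in $n$. The next example has unbounded order.

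\begin{example}\label{ex:gauss}
Place pinholes at the triangular numbers along one edge, so that $r=\sum z_1^{j(j+1)/2}$, summed over $j\ge0$ with $j(j+1)/2<n$. Gauss's identity
\[
\sum_{j\ge0}x^{j(j+1)/2}=\prod_{j\ge1}\frac{1-x^{2j}}{1-x^{2j-1}}
\]
gives $\ord_k(R)=k$. The coefficients of the reciprocal product are dominated by those of $\prod_j(1-x^j)^{-1}$. So for $j<n$, $|g_{(j,0)}|$ is at most the number of partitions of $j$, which is at most $e^{\pi\sqrt{2j/3}}$. Hence $\cE^\square(R,X)\le e^{C\sqrt n}$ for every $X$.
\end{example}

\section{Error Analysis for General Binary References}\label{sec:analysis}

Section~\ref{sec:zero} shows that stability excludes zeros of $r$ from a bidisk. From this we bound the difference order in Section~\ref{sec:low} and the number of corners in Section~\ref{sec:count}. Section~\ref{sec:law} combines the count with a matching construction.

\subsection{A Zero-Free Bidisk}\label{sec:zero}

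\begin{lemma}\label{lem:zero}
If $R$ is $E$-stable and $\rho=H^{-1/(2n)}$, then $H^{-1/2}\le|r(z)|\le n^2$ on $\D^2_\rho$.
\end{lemma}
\begin{proof}
The upper bound holds since $\|r\|_1\le n^2$. Let $p=\sum_{t\in\triangle}g_tz^t$. By Lemma~\ref{lem:error}, $\|p\|_1\le n\sqrt{G_\triangle}\le4n\sqrt E$. Every monomial of $pr-1$ has total degree at least $n$, and $\|pr-1\|_1\le4n^3\sqrt E=\sqrt H/2$. Therefore $|pr-1|\le\rho^n\sqrt H/2=1/2$ on $\D_\rho^2$. It follows that $|r|\ge1/(2\|p\|_1)\ge H^{-1/2}$ there.
\end{proof}

We record two facts about a real power series $f=\sum_tf_tz^t$ with $f_0=1$ and its formal logarithm $\log f=\sum_{t\ne0}c_tz^t$. First, if $f$ is analytic and zero-free near $\D^d_\rho$, then
\begin{equation}\label{eq:u}
u(\theta):=\log|f(\rho e^{i\theta})|=\sum_{t\ne0}c_t\rho^{|t|}\cos(t\cdot\theta),
\end{equation}
with absolute convergence. In particular $\int u=0$. Second, $c_t-f_t$ is a polynomial in the coefficients $f_w$ with $|w|<|t|$. So for two such series $f$ and $f'$,
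\begin{equation}\label{eq:first}
c_t-c'_t=f_t-f'_t\quad\text{if $t$ is an index of least degree at which $f$ and $f'$ differ.}
\end{equation}

\subsection{Stability Forces Low Order}\label{sec:low}

\begin{theorem}\label{thm:order}
If $R\in\cB_n$ is $E$-stable, then for $1\le k\le n-1$,
\[
\ord_k(R)\le16\,(\log n)^3\,(\log H)\,H^{k/n}.
\]
In particular, if $E=n^\kappa$ and $k\le n/\log n$, then $\ord_k(R)\le C_\kappa\log^4n$.
\end{theorem}
\begin{proof}
Use \eqref{eq:u} with $f=r$ and $\rho=H^{-1/(2n)}$. By Lemma~\ref{lem:zero}, $u\le2\log n$ and $|u|\le\frac12\log H$. Since $u$ has mean zero, $\int|u|=2\int\max(u,0)\le4\log n$. Hence
\[
\sum_tc_t^2\rho^{2|t|}=2\int u^2\le4\log n\,\log H .
\]
Taking logarithms in \eqref{eq:product} and applying M\"obius inversion gives
\begin{equation}\label{eq:mobius}
c_t=\sum_{j\mid t}\frac{a_{t/j}}j,\qquad a_v=\sum_{j\mid v}\frac{\mu(j)\,c_{v/j}}j ,
\end{equation}
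where $j\mid t$ means that $j$ divides both coordinates of $t$. Since $\rho\le e^{-2/n}$, we have $1/(1-\rho)\le n$, and so
\[
\Lambda:=\sum_{j\ge1}\frac{\rho^{j-1}}j\le1+\log\frac1{1-\rho}\le2\log n .
\]
For $w\ne0$ we have $\rho^{|jw|}\le\rho^{j-1}\rho^{|w|}$. The $a_v$ are integers, so $|a_v|\le a_v^2$. Minkowski's inequality, applied to the second identity in \eqref{eq:mobius}, now yields
\begin{equation}\label{eq:a}
\sum_v|a_v|\rho^{2|v|}\le\sum_va_v^2\rho^{2|v|}\le\Lambda^2\sum_tc_t^2\rho^{2|t|}\le16(\log n)^3\log H .
\end{equation}
The theorem follows because $\rho^{2|v|}\ge H^{-k/n}$ for $|v|\le k$.
\end{proof}

The factor $\log H$ is needed. For Example~\ref{ex:gauss} with $k=\lfloor\sqrt n\rfloor$, the two sides of the inequality agree up to a factor $O(\log^3n)$. For later use, we note that \eqref{eq:a} and the first identity in \eqref{eq:mobius} give
\begin{equation}\label{eq:wiener}
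\sum_t|c_t|\rho^{2|t|}\le\Lambda\sum_v|a_v|\rho^{2|v|}\le32(\log n)^4\log H .
\end{equation}

\subsection{Counting the Stable Corners}\label{sec:count}
Theorem~\ref{thm:order} loses its force when $E$ is close to exponential. The following count does not, because it uses only an upper bound on $\log|f|$. The sampling step is Maurey's empirical method~\cite{Pis81}.

\begin{lemma}\label{lem:count}
Let $d\in\{1,2\}$, $k\ge3$ and $0<\rho<1$. Consider the power series $f$ in $d$ variables that have coefficients in $\{-1,0,1\}$, constant term $1$, and no zero in $\D_\rho^d$. Their truncations $(f_t)_{|t|\le k}$ take at most
$\exp(C\rho^{-2k}\log^4k)$ different values.
\end{lemma}
\begin{proof}
If $\rho^{-k}>k$, the trivial bound $3^{(k+1)^2}$ suffices. If $\rho^{-k}<e$, we may decrease $\rho$ to $e^{-1/k}$ at the cost of a factor $e^2$ in $C$. So assume $e\le\rho^{-k}\le k$.

Then $|f|\le(1-\rho)^{-d}\le(k+1)^2$ on $\D_\rho^d$. The function $u$ of \eqref{eq:u} has mean zero and is at most $B:=2\log(k+1)$. Thus $d\nu=(1-u/B)\,d\theta$ is a probability measure on $\T^d$, and
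\[
\int\cos(t\cdot\theta)\,d\nu=-\frac{c_t\rho^{|t|}}{2B},\qquad t\in\N^d\setminus\{0\}.
\]
Set
\[
\eps=\frac{\rho^k}{10B},\qquad N=\big\lceil2\eps^{-2}\log\big(4(k+1)^2\big)\big\rceil,\qquad Q=\lceil\pi k/\eps\rceil .
\]
Draw $\theta^1,\dots,\theta^N$ independently from $\nu$. By Hoeffding's inequality, the average of $\cos(t\cdot\theta^i)$ differs from its mean by more than $\eps$ with probability at most $2e^{-N\eps^2/2}\le\frac12(k+1)^{-2}$. So some sample is accurate to within $\eps$ for all $0<|t|\le k$. Round each coordinate of that sample to the nearest multiple of $2\pi/Q$. This changes each cosine by at most $\pi k/Q\le\eps$. We have attached to $f$ a list of $N$ grid points with
\[
\Big|\frac1N\sum_{i=1}^N\cos(t\cdot\theta^i)+\frac{c_t\rho^{|t|}}{2B}\Big|\le2\eps\qquad\text{for }0<|t|\le k .
\]

Suppose that $f$ and $f'$ have the same list. Then $|c_t-c_t'|\le8B\eps\rho^{-k}=4/5$ for $0<|t|\le k$. Their coefficients are integers, so \eqref{eq:first} shows that they agree up to degree $k$. The number of truncations is therefore at most $Q^{dN}$. Finally, $N\le C\rho^{-2k}\log^3k$ and $\log Q\le C\log k$.
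\end{proof}

\begin{theorem}\label{thm:count}
Let $3\le k\le n-1$. The $E$-stable references in $\cB_n$ have at most
\[
\exp\big(CH^{k/n}\log^4k\big)
\]
different $k$-corners. Moreover, there is a list of at most $\exp(C\log^4k)$ corners, depending only on $k$, such that every $R\in\cB_n$ whose $k$-corner is not on the list satisfies
\[
\cE^\square(R,X)\ge\cE^\triangle(R,X)>\frac{e^{n/k}}{64n^6}\qquad\text{for every specimen }X .
\]
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:zero} and~\ref{lem:count}, noting that $\rho^{-2k}=H^{k/n}$. For the second claim take $H=e^{n/k}$. Then $\rho=e^{-1/(2k)}$ does not depend on $n$.
\end{proof}

\begin{example}
One standard family of uniformly redundant arrays is obtained by folding maximal-length sequences. For $k\ge3$ and $n=2^k-1$, the construction of~\cite{MS76} gives a binary array with periods $n$ and $n+2$ in which each nonzero $k\times2$ window occurs exactly once per period. Cut an $n\times n$ reference from this periodic array. Exactly $(n+1)^2/2$ positions per period give an element of $\cB_n$. Their $k$-corners are all different, since a $k$-corner contains a $k\times2$ window. By Theorem~\ref{thm:count}, all but $n^{o(1)}$ of these references have error at least $e^{cn/\log n}$ for every specimen, once $n$ is large.
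\end{example}

For polynomial error, the exponent $4$ can be replaced by the optimal one.

\begin{theorem}\label{thm:poly}
Fix $\kappa\ge16$ and let $k=\lfloor n/\log n\rfloor$. The number $\mathcal N$ of different $k$-corners of $n^\kappa$-stable references in $\cB_n$ satisfies, as $n\to\infty$,
\[
(2-o(1))\log^2n\le\log\mathcal N\le C_\kappa\,(\log n)^2(\log\log n)^4 .
\]
The lower bound holds already for references with $\cE^\square(R,X)\le n^{16}$ for every specimen $X$.
\end{theorem}
The proof is in Appendix~\ref{app:poly}. Informally, the corner of such a reference can carry about as much information as the positions of $\log n$ pinholes.

\subsection{Distribution of the Error over References}\label{sec:law}
We now show that the dependence on $H$ in Theorem~\ref{thm:count} identifies the correct threshold. The construction fixes the initial coefficients and leaves the others random, as is usual in lower bounds for hole probabilities~\cite{ST05,BNPS18}. We use the Kahane--Salem--Zygmund inequality~\cite[Chapter~6]{Kah85}: for independent uniform signs $\sigma_t$, indexed by $t\in\N^d$ with $d\le2$, and for $N\ge2$,
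\begin{equation}\label{eq:ksz}
\E\max_\theta\Big|\sum_{|t|\le N}\sigma_tb_te^{it\cdot\theta}\Big|\le C\Big(\log N\sum_t|b_t|^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:build}
Let $d\in\{1,2\}$. Let $(\xi_t)_{t\in\N^d}$ be independent, and either all uniform on $\{0,1\}$ or all uniform on $\{-1,1\}$. For all sufficiently large $k$, and $\rho=(k^{d/2}\log k)^{-1/k}$, the series
\[
f(z)=\sum_{|t|<k}z^t+\sum_{|t|\ge k}\xi_tz^t
\]
satisfies $|f|\ge1/8$ on $\D_\rho^d$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Write $\xi_t-1=\beta(\sigma_t-1)$, with uniform signs $\sigma_t$ and $\beta\in\{\frac12,1\}$. Put $\Delta(z)=\prod_i(1-z_i)$. Then
\[
\Delta f-1=\beta\Delta\sum_{|t|\ge k}\sigma_tz^t-\beta\Delta\sum_{|t|\ge k}z^t .
\]
The series $\Delta\sum_{|t|\ge k}z^t$ equals $z^k$ if $d=1$. It equals $\sum_{|t|=k}z^t-z_1z_2\sum_{|t|=k-1}z^t$ if $d=2$. In both cases its modulus on $\D_\rho^d$ is at most $3/\log k$.

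Split the random sum into the ranges $jk\le|t|<(j+1)k$. The maximum principle and \eqref{eq:ksz} give
\[
\E\max_{\D_\rho^d}\Big|\sum_{|t|\ge k}\sigma_tz^t\Big|
\le C\sum_{j\ge1}\rho^{jk}\big((j+1)k\big)^{d/2}\sqrt{\log((j+1)k)}\le\frac C{\sqrt{\log k}} .
\]
Since $|\Delta|\le4$, Markov's inequality shows that, for large $k$, $|\Delta f-1|\le1/2$ on $\D_\rho^d$ with probability at least $1/2$. On this event $|f|\ge1/8$.
\end{proof}

\begin{theorem}\label{thm:law}
There is an absolute constant $k_0$ such that the following hold for $k_0\le k\le n/2$, with $b=k(k+1)/2$.
\begin{enumerate}
\item[(i)] Outside a subset of $\cB_n$ of proportion less than $2^{-b}$, every reference satisfies, for every specimen,
\[
\cE^\square(R,X)\ge\cE^\triangle(R,X)>\frac1{64n^6}\Big(\frac k{\log^3k}\Big)^{2n/k}.
\]
\item[(ii)] A proportion at least $2^{-b}$ of the references in $\cB_n$ satisfy, for every specimen,
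\[
\cE^\triangle(R,X)\le256\,n^8(k\log k)^{2n/k},\qquad \cE^\square(R,X)\le256\,n^8(k\log k)^{4n/k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $H=(k/\log^3k)^{2n/k}$ and $K=k+\lceil k/\log k\rceil$. If $k_0$ is large, then $K\le n-1$ and $K/k\le1+2/\log k$. Hence $H^{K/n}\le e^4k^2/\log^6k$. By Theorem~\ref{thm:count}, the $E$-stable references have at most $\exp(Ck^2/\log^2k)$ different $K$-corners. Each $K$-corner accounts for a proportion
\[
2^{-K(K+3)/2}\le2^{-b-k^2/\log k}
\]
of $\cB_n$. The product of these two bounds is less than $2^{-b}$ when $k_0$ is large.

(ii) A uniformly random $R\in\cB_n$ has $r_t=1$ for all $|t|<k$ with probability $2^{1-b}$. Conditioned on this, $r$ is distributed as the truncation to $\square$ of the series $f$ in Lemma~\ref{lem:build}, with $d=2$ and values in $\{0,1\}$. The truncation does not change the coefficients of $1/f$ indexed by $\square$. So with conditional probability at least $1/2$, Parseval's identity for $1/f$ gives $\sum_{t\in\square}g_t^2\rho^{2|t|}\le64$. Then $G_\triangle\le64\rho^{-2n}$ and $G_\square\le64\rho^{-4n}$, where $\rho^{-k}=k\log k$. Lemma~\ref{lem:error} completes the proof.
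\end{proof}

Let $E_k^\Omega$ be the least $E$ such that a proportion at least $2^{-k(k+1)/2}$ of $\cB_n$ satisfies $\cE^\Omega(R,X)\le E$ for every specimen.

\begin{corollary}
If $k\to\infty$ and $k=o(n)$, then
\[
E_k^\triangle=k^{(2+o(1))n/k},\qquad k^{(2-o(1))n/k}\le E_k^\square\le k^{(4+o(1))n/k}.
\]
The same holds if ``every specimen'' is replaced by ``some specimen'' in the definition of $E_k^\Omega$.
\end{corollary}
\begin{proof}
The assumptions give $\log n=o((n/k)\log k)$, as one sees by treating $k\le\sqrt n$ and $k>\sqrt n$ separately. So the powers of $n$ and of $\log k$ in Theorem~\ref{thm:law} are absorbed by the $o(1)$ terms.
\end{proof}

\begin{remark}\label{rem:corner}
The conclusions for polynomial error cannot be extended to corners of radius proportional to $n$. Fix $\delta\in(0,1/2)$ and take $k=\lfloor\delta n\rfloor$. The references in Theorem~\ref{thm:law}(ii) then have error $n^{O(1/\delta)}$. Comparing proportions shows that they have at least $2^{3k^2/2}$ different $2k$-corners. At most $(2n^2+1)^D$ corners have order at most $D$, so some of these references have $\ord_{2k}(R)\ge ck^2/\log n$.
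\end{remark}

\section{Discussion}\label{sec:disc}
Referenced Deconvolution is exact on clean data for half of all binary arrays. With shot noise and a polynomial photon budget, it is accurate only for references whose corners are built from a few finite differences. The pinhole, slit and block are the simplest members of this class. Any search for a better binary reference for this algorithm can discard all but quasi-polynomially many corners of radius $n/\log n$.

The lower bounds apply to the algorithm of~\cite{BSL19}, which inverts one quadrant of the cross-correlation exactly. They do not cover regularized or nonlinear estimators, methods that use more of the autocorrelation, or layouts with a gap. They also do not rank the references whose error is a small power of $n$. The constants have not been optimized for practical image sizes.

Two quantitative gaps remain. The constant in the exponent of $E_k^\square$ is located only in the interval $[2,4]$. We also do not know whether the exponent $4$ in Theorem~\ref{thm:count} can be lowered to $2+o(1)$, as it can in the setting of Theorem~\ref{thm:poly}.

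\appendix
\section{Connection with Hole Probabilities}\label{app:hole}
For a power series in one variable with independent standard complex Gaussian coefficients, Peres and Vir\'ag~\cite{PV05} showed that the disk of radius $e^{-1/\ell}$ is zero-free with probability $\exp(-(\pi^2/12+o(1))\ell)$. Other Gaussian series are treated in~\cite{BNPS18}. Our lemmas give the corresponding asymptotics for two-valued coefficients, where the order of decay is different.

\begin{corollary}
Let $d\in\{1,2\}$, let $(\xi_t)$ be as in Lemma~\ref{lem:build}, and let $F=\sum_{t\in\N^d}\xi_tz^t$. With $\rho=e^{-1/\ell}$ and $\ell\to\infty$,
\[
-\log_2\mathbb P\big[F\text{ has no zero in }\D_\rho^d\big]=\big(\tfrac12+o(1)\big)(\ell\log\ell)^d .
\]
\end{corollary}
\begin{proof}
Fix $\eps\in(0,1)$ and put $k_\pm=\lfloor(1\pm\eps)\frac d2\ell\log\ell\rfloor$. The number of indices with $|t|\le k_\pm$ is $b_\pm=(\frac12+o(1))(1\pm\eps)^d(\ell\log\ell)^d$.

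For large $\ell$ we have $\rho^{k_+}\le k_+^{-d/2}/\log k_+$. Conditioning on $\xi_t=1$ for $|t|<k_+$ and using Lemma~\ref{lem:build} shows that the probability is at least $2^{-b_+-1}$.

Conversely, if $F$ has no zero then $\xi_0=\pm1$, and Lemma~\ref{lem:count} applies to $\xi_0F$. Since $\rho^{-2k_-}\le\ell^{(1-\eps)d}$, only $2^{o(b_-)}$ truncations to degree $k_-$ are possible. Each has probability $2^{-b_-}$. Now let $\eps\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
Write $L=\log n$ and assume that $n$ is large. Constants in this appendix may depend on $\kappa$.

\subsection{Lower Bound}
Let $S$ be the set of $v\in\N^2$ with both coordinates in $(k/4,k/2]$, so that $|S|=n^{2-o(1)}$. Let $s=\lfloor L\rfloor$. Choose $v^1,\dots,v^s\in S$ in turn, each avoiding all combinations of the earlier ones with coefficients in $\{-1,0,1\}$. This excludes at most $3^s\le n^{1.1}$ points at each step.

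The subset sums of the $v^i$ are distinct, and their coordinates are at most $sk/2\le n/2$. So $r=\prod_i(1+z^{v^i})$ defines a reference in $\cB_n$. Since $k/2<|v^i|\le k$, its $k$-corner is supported exactly on $\{0,v^1,\dots,v^s\}$. We obtain at least $(|S|/2)^s/s!=\exp((2-o(1))L^2)$ different corners.

In the expansion of $1/r=\prod_i\sum_{j_i\ge0}(-z^{v^i})^{j_i}$, a term with exponent in $\square$ has $\sum_ij_i\le\lfloor4n/k\rfloor\le4L+1$. Hence
\[
\sum_{t\in\square}|g_t|\le\binom{s+\lfloor4n/k\rfloor}{s}\le2^{5L+1}\le2n^{3.5}.
\]
Lemma~\ref{lem:error} gives $\cE^\square(R,X)\le16n^{15}\le n^{16}$ for every $X$.

\subsection{Upper Bound}
We show that the large coefficients of $\log r$ lie on a set with many short additive relations. Bounding an independent part of a large spectrum follows the idea of Chang's lemma~\cite{Cha02}. A related bound on the dimension of a sparse spectrum, for Boolean functions, is due to Sanyal~\cite{San19}.

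For a finite $D\subset\Z^2$ and $\alpha\in\Z^D$, put $\lambda(\alpha)=\sum_{v\in D}\alpha_vv$. For an integer $h\ge1$, call $D$ \emph{$h$-independent} if $\lambda(\alpha)\ne0$ whenever $0<\|\alpha\|_1\le4h$.

\begin{lemma}\label{lem:indep}
Let $U$ be a real function on $\T^2$ with real Fourier coefficients. Suppose that $|U|\le M$ and $\sum_w|\wh U(w)|\le Me^J$, where $J\ge1$ is an integer. If $D$ is $h$-independent and $|D|\ge h\ge2J$, then
\[
\sum_{v\in D}|\wh U(v)|\le13MJ\sqrt{|D|/h}.
\]
\end{lemma}
\begin{proof}
The map $\lambda$ is injective on $\{\|\alpha\|_1\le2h\}$. So the function
\[
F(\phi)=\sum_{\|\alpha\|_1\le2h}\wh U(\lambda(\alpha))\,e^{i\alpha\cdot\phi},\qquad\phi\in\T^D,
\]
has Fourier coefficients whose absolute values sum to at most $Me^J$. Given $P(\phi)=\sum_{\|\alpha\|_1\le h}p_\alpha e^{i\alpha\cdot\phi}$, let $P_0(\theta)=\sum_\alpha p_\alpha e^{i\lambda(\alpha)\cdot\theta}$. Expanding the squares gives $\int F|P|^2=\int U|P_0|^2$ and $\int|P|^2=\int|P_0|^2$. Thus
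\begin{equation}\label{eq:test}
\Big|\int F|P|^2\Big|\le M\int|P|^2 .
\end{equation}

Choose signs $\sigma_v$ with $\sigma_v\wh U(v)=|\wh U(v)|$, and set $x_0=\sqrt{h/(10|D|)}\le1/3$. For $x\in[-x_0,x_0]$, let
\[
\Pi(\phi)=\prod_{v\in D}\frac{1+x\sigma_ve^{i\phi_v}}{\sqrt{1+x^2}},
\]
and let $P$ be the sum of its terms of degree at most $h$. Then $\int|P|^2\le\int|\Pi|^2=1$. The quantity $\int|\Pi-P|^2$ is the probability that a binomial variable with parameters $|D|$ and $x^2/(1+x^2)$ exceeds $h$. Hence
\[
\int|\Pi-P|^2\le\binom{|D|}hx^{2h}\le(e/10)^h\le e^{-2J}.
\]
By the Cauchy--Schwarz inequality, $\int\big||\Pi|^2-|P|^2\big|\le2e^{-J}$. Together with \eqref{eq:test} and $|F|\le Me^J$, this gives $|\int F|\Pi|^2|\le3M$.

Now $|\Pi|^2=\prod_v(1+y\sigma_v\cos\phi_v)$ with $y=2x/(1+x^2)$, and these values of $y$ cover $[-x_0,x_0]$. So the polynomial
\[
q(y)=\int F(\phi)\prod_{v\in D}(1+y\sigma_v\cos\phi_v)\,d\phi
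\]
is bounded by $3M$ on $[-x_0,x_0]$. It satisfies $\|q\|_1\le Me^J$ and $q'(0)=\sum_{v\in D}|\wh U(v)|$. Deleting its terms of degree above $J$ changes it by at most $Me^J3^{-J}\le M$ on that interval. Bernstein's inequality for the remaining polynomial gives $q'(0)\le4MJ/x_0$, which implies the claim.
\end{proof}

Let $R$ be $n^\kappa$-stable, let $\rho=H^{-1/(2n)}$, and write $\log r=\sum_tc_tz^t$. Put
\[
U(\theta)=\log|r(\rho^2e^{i\theta})|,\qquad V=\{t:0<|t|\le k,\ |c_t|\ge1/2\}.
\]
For $t\in\N^2\setminus\{0\}$ we have $\wh U(\pm t)=c_t\rho^{2|t|}/2$, and the other Fourier coefficients vanish. Lemma~\ref{lem:zero} gives $|U|\le CL$, and \eqref{eq:wiener} gives $\sum_w|\wh U(w)|\le CL^5$. For $t\in V$ we have $|\wh U(t)|\ge H^{-k/n}/4\ge c$. Parseval's identity therefore gives $|V|\le CL^2$.

The set $V$ and the bits $(r_t)_{t\in V}$ determine the $k$-corner. Indeed, suppose two different corners had the same data, and let $t$ be an index of least degree at which they differ. Then $t\notin V$, so $|c_t-c'_t|<1$, contrary to \eqref{eq:first}. It remains to describe $V$ with $O(L^2\log^4L)$ bits.

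Take $M=CL$ and $J=\lceil5\log L\rceil$. For $1\le h\le L$, every $h$-independent $D\subset V$ satisfies
\begin{equation}\label{eq:size}
|D|\le CL^2J^2/h .
\end{equation}
This follows from $|V|\le CL^2$ if $h<2J$, from $h\le L$ if $|D|<h$, and from Lemma~\ref{lem:indep} otherwise.

Let $I=\lfloor\log_2L\rfloor$. Starting from $i=I$, choose nested sets
\[
D_I\subset D_{I-1}\subset\dots\subset D_0\subset D_{-1}:=V
\]
such that, for $i\ge0$, $D_i$ is a maximal $2^i$-independent subset of $V$. By \eqref{eq:size}, $|D_I|\le CLJ^2$. Listing the elements of $D_I$ thus takes $O(L^2J^2)$ bits.

Suppose that $D_i$ has been described, where $0\le i\le I$, and let $v\in D_{i-1}\setminus D_i$. By maximality, $D_i\cup\{v\}$ has a relation $\lambda(\alpha)=0$ with $0<\|\alpha\|_1\le4\cdot2^i$. Since $D_i$ is $2^i$-independent, $\alpha_v\ne0$, and the relation determines $v$. It can be written as a word of length at most $4\cdot2^i$ in $2|D_i|+2\le CL^2$ symbols, which takes $O(2^iJ)$ bits. Also $|D_{i-1}|\le CL^2J^22^{-i}$, by \eqref{eq:size} if $i\ge1$ and by the bound on $|V|$ if $i=0$. Each level therefore takes $O(L^2J^3)$ bits. There are $O(J)$ levels, so the total is $O(L^2J^4)$. This proves the upper bound. \qed

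\end{document}
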